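\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Restriction, Minorization, and Typical Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A common way to study a Markov chain on a large state space is to confine it to a good subset. We show that a good subset exists whenever the chain mixes from typical starting points. If the chain is nearly mixed at time $T$ from most points, then after a set of small stationary mass is deleted, it mixes in time $(1+o(1))T$ from \emph{every} remaining point, under \emph{every} rule for replacing the moves into the deleted set. No reversibility, spectral gap, drift condition or regularity is assumed. If only a fraction $\epsilon$ of the starting points is known to be good, the time is $O(T/\epsilon)$. Both bounds are sharp. It follows that cutoff from typical points always becomes worst-case cutoff on a set of mass $1-o(1)$. We also deduce an equivalence between local minorization conditions and the local hitting conditions of Anderson, Duanmu, Smith and Yang.
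\end{abstract}

\maketitle

\section{Introduction}

Markov chains used in computation seldom mix well from every starting point. On an unbounded space the worst-case mixing time is usually infinite, and on a finite space it is often determined by a few traps. Convergence proofs therefore localize. The drift-and-minorization method \cite{Ros} asks that chains started in a chosen set overlap after a given time. Anderson, Duanmu, Smith and Yang \cite{ADSY} proposed a one-chain alternative: confine the chain to a set $C$, and bound the worst-case hitting times of the confined chain. They showed that mixing implies hitting when $C$ is the whole space, but left aside the question of a precise equivalence. They also expected the method of confinement to matter little.

A basic question lies behind this proposal. \emph{If a chain mixes in time $T$ from most starting points, is there a large set on which the confined chain mixes in about time $T$ from all starting points?} It is not enough to delete the bad starting points. Deletion changes the dynamics at the boundary and can create new traps, and deleting those can create more.

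We answer the question positively for arbitrary Markov chains, with one set $C$ that works for all methods of confinement.

\begin{enumerate}
\item If the average distance to stationarity at time $T$ is $o(1)$, and $T\to\infty$, then deleting mass $o(1)$ brings the worst-case mixing time down to $(1+o(1))T$ (Theorem \ref{ThmSharp}). We find the optimal order of the error term.
\item If a set of mass $\epsilon$ is within $\delta<1/2$ of stationarity at time $T$, then deleting slightly more than mass $\delta$ gives worst-case mixing time $O(T/\epsilon)$ (Theorem \ref{ThmFew}).
\item If a reversible chain mixes in time $T$ from warm starts, then deleting a small set gives a spectral gap of order at least $1/T$ (Theorem \ref{ThmWarm}).
\item For lazy reversible chains, local minorization and local hitting conditions are equivalent, up to constant factors in time and exceptional sets of small mass (Theorem \ref{ThmEquiv}).
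\end{enumerate}

These are structural results. The set $C$ is built from hitting probabilities of the chain, and we do not claim that it is compact, convex or easy to describe.

We now fix notation. The state space $\cX$ carries a countably generated $\sigma$-field, and all sets are measurable. We write $P$ for a transition kernel with stationary distribution $\pi$, and $\{X_t\}$ for the corresponding chain. Times are integers, and $T\ge1$. The total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We put
\[
d_x(t)=\|P^t(x,\cdot)-\pi\|,\qquad \tau(A)=\min\{t\ge0:X_t\in A\},\qquad \pi_C=\pi(\,\cdot\mid C).
\]
The function $d_x$ is nonincreasing, so the strong Markov property gives
\begin{equation}\label{EqBasic}
d_x(t+T)\le \PP_x[\tau(G)>t]+\sup_{y\in G}d_y(T)
\end{equation}
for every set $G$. The symbol $\lesssim$ hides an absolute constant.

The closest earlier result answered a question of Pak \cite{Pak}.

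\begin{theorem}[Paraphrase of the first main result of \cite{CKKKL}]\label{ThmOld}
Consider random walk on a regular graph with $n$ vertices, and let $\delta$ be sufficiently small. If $d_x(T)<\delta$ for at least $\epsilon n$ vertices $x$, then one can delete $O(\delta n)$ vertices so that the remaining graph has conductance at least of order $\epsilon/T$.
\end{theorem}

By Cheeger's inequality, the lazy walk on the remaining graph mixes in time $O((T/\epsilon)^2\log n)$. On a continuous space, a conductance bound gives no worst-case mixing bound at all. Our aim is to remove the square, the logarithm and the assumptions on the chain.

\subsection{Guide to Paper}

Section \ref{SecMain} contains the two main theorems. Section \ref{SecAppl} applies them to samplers and graphs, and treats warm starts. Section \ref{SecMin} proves the equivalence with minorization and shows that the main theorems are sharp. The appendix proves a standard maximal inequality.

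\subsection{Previous Work}

Worst-case mixing times of lazy reversible chains are equivalent to hitting times of large sets \cite{Oli,PS}; see \cite{ADS} for general state spaces. The versions for a fixed starting point in \cite{BHP,Her} have an error term of the order of the relaxation time, which may be infinite here. Dominated chains were introduced in \cite{ADSY}. We rely on an observation made there for Gibbs and Metropolis restrictions \cite[Lemma 3.3]{ADSY}: restricting to a sublevel set of a drift function preserves the drift. Our main task is to construct a suitable function when no drift condition holds.

Mixing from typical points is studied in \cite{BLPS,EMPS}. Besides Theorem \ref{ThmOld}, the paper \cite{CKKKL} shows that good mixing spreads from a positive fraction of the vertices to most vertices. The proof of Theorem \ref{ThmFew} begins with a step of this kind. In property testing, a chain that mixes from most states is repaired by letting the bad states jump directly to equilibrium \cite{BFRSW}. Here the boundary rule is arbitrary and need not help. In the opposite direction, \cite{KPS} deduces mixing from most vertices from the presence of a large expanding subgraph.

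Mixing times can change by an unbounded factor under bounded changes of edge weights \cite{DP}, even from typical starting points \cite[Theorem 3]{HK}. Our main proofs therefore work with paths rather than by comparison of Dirichlet forms.

A spectral gap on a large set implies a weak Poincar\'e inequality, and hence convergence from warm starts \cite{RW,ALPW}. Theorem \ref{ThmWarm} is a converse. Its proof adapts the removal of a maximal non-expanding set, familiar from expander pruning (see e.g.\ \cite{SW}), with a hitting probability in place of the edge boundary.

\section{Worst-Case Mixing Times for Dominated Chains}\label{SecMain}

We allow any rule for replacing the moves that leave $C$.

\begin{definition}[Completion, Dominated Chain]
A \emph{completion} of $P$ on $C$ is a transition kernel $R$ on $C$ such that
\[
R(x,A)\ge P(x,A)\qquad\text{for all } x\in C,\ A\subset C.
\]
Following \cite{ADSY}, a completion is \emph{$C$-dominated} if it preserves $\pi_C$.
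\end{definition}

The \emph{trace}, which records the successive visits to $C$, is $C$-dominated. (On the null set of points from which a return is not certain, we assign the missing mass to staying put.) If $P$ is reversible, the \emph{Metropolis restriction}, which rejects all moves out of $C$, is also $C$-dominated.

\begin{definition}
For a kernel $R$ on $C$, set
\[
\bar d_R(t)=\sup_{x,y\in C}\|R^t(x,\cdot)-R^t(y,\cdot)\|,\qquad t_m(R)=\min\{t:\bar d_R(t)\le 1/4\}.
\]
\end{definition}

Recall that $\bar d_R$ is submultiplicative. If $\bar d_R(t)<1$ for some $t$, then $R$ has a unique stationary distribution $\pi_R$, and $\|R^t(x,\cdot)-\pi_R\|\le\bar d_R(t)$ for all $x$ and $t$. Thus $t_m(R)$ bounds the usual mixing time.

We state the two main results now and prove them at the end of the section.

\begin{theorem}\label{ThmSharp}
There is an absolute constant $K$ with the following property. Let $e^{-T}\le\delta<1$, and suppose that
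\[
\int d_x(T)\,\pi(dx)\le\delta .
\]
Then there is a set $C$ with
\[
\pi(C^c)\le\PP_\pi[\tau(C^c)\le 2T]\le K\delta^{1/5}
\]
such that every completion $R$ of $P$ on $C$ satisfies
\[
\sup_{x\in C}\|R^{T+s}(x,\cdot)-\pi\|\le K\delta^{s/(60T)},\qquad 0\le s\le T.
\]
In particular, if $\delta$ is smaller than an absolute constant, then
\[
t_m(R)\le T+O\Big(\frac{T}{\log(1/\delta)}\Big).
\]
\end{theorem}

\begin{theorem}\label{ThmFew}
For each $0<\beta\le 1/2$ there is a constant $K_\beta$ with the following property. Suppose that $\pi(G)\ge\epsilon>0$ and that
\[
d_x(T)\le\delta\le\tfrac12-\beta\qquad\text{for all }x\in G.
\]
Then for each $0<\eta\le1/2$ there is a set $C\supset G$ such that
\[
\pi(C^c)\le(1+\beta)\delta+\eta\qquad\text{and}\qquad t_m(R)\le K_\beta\,\frac T\epsilon\log\frac1\eta
\]
for every completion $R$ of $P$ on $C$. If $P$ is reversible, one can instead arrange that
\[
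\pi(C^c)\le(1+\beta)\delta\qquad\text{and}\qquad t_m(R)\le K_\beta\,\frac T\epsilon .
\]
\end{theorem}

We need two elementary facts first.

\begin{lemma}\label{LemComp}
Let $R$ be a completion of $P$ on $C$.
\begin{enumerate}
\item Chains with kernels $P$ and $R$, started at $x\in C$, can be coupled to agree at all times before $\tau(C^c)$. Hence $\|R^t(x,\cdot)-P^t(x,\cdot)\|\le\PP_x[\tau(C^c)\le t]$.
\item If $V$ is bounded and $\sup_CV\le\inf_{C^c}V$, then $RV\le PV$ on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure $R(x,\cdot)$ is obtained from $P(x,\cdot)$ by moving the mass on $C^c$ into $C$ and leaving the rest in place. Both claims follow.
\end{proof}

\begin{lemma}\label{LemGap}
For a set $G$ and integers $r,t\ge1$, let $E(r,t)$ be the event that for some $0\le k<r$ we have $X_k\in G$ and $X_{k+1},\dots,X_{k+t}\notin G$. Then $\PP_\pi[E(r,t)]\le r/t$.
\end{lemma}

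\begin{proof}
By stationarity, the events corresponding to the individual values of $k$ have equal probabilities. Any $t$ consecutive ones are disjoint, so each has probability at most $1/t$.
\end{proof}

The next lemma constructs the set used in Theorem \ref{ThmFew}. The idea is to delete only points from which a return to $G$ is unlikely, so that most paths from $G$ to $G$ are unaffected.

\begin{lemma}\label{LemCore}
Let $0<\beta\le1/2$, and let $G$ be a nonempty set such that
\begin{enumerate}
\item $\|P^T(x,\cdot)-P^T(y,\cdot)\|\le1-\beta$ for all $x,y\in G$;
\item $P^t(x,G')\ge\beta$ whenever $x\in G$, $t\ge T$, $G'\subset G$ and $\pi(G\setminus G')\le\beta$.
\end{enumerate}
For each integer $S\ge8T/\beta^2$ there is a set $C\supset G$ such that
\begin{equation}\label{EqOutside}
\PP_x[\tau(G)\le S]\le\beta/2\qquad\text{for all }x\notin C,
\end{equation}
and every completion $R$ on $C$ has $t_m(R)\le K'_\beta S$. The constant $K'_\beta$ depends only on $\beta$.
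\end{lemma}

\begin{proof}
Put $\rho=2^{-1/S}$, with $\rho^\infty=0$, and define
\[
u(x)=\EE_x[\rho^{\tau(G)}],\qquad C=\{u>\beta/4\}.
\]
Then $G\subset C$, and \eqref{EqOutside} holds because $\PP_x[\tau(G)\le S]\le2u(x)$.

Let $\{Y_t\}$ be a chain with kernel $R$ started at $x\in C$, and let $\sigma$ be its hitting time of $G$. Lemma \ref{LemComp}(2), applied to $-u$, gives $u=\rho Pu\le\rho Ru$ on $C\setminus G$. Thus $\rho^{t\wedge\sigma}u(Y_{t\wedge\sigma})$ is a bounded submartingale, and $\EE[\rho^\sigma]\ge u(x)>\beta/4$. With $m=\lceil\log_2(8/\beta)\rceil$, this implies
\begin{equation}\label{EqReach}
\PP[\sigma\le mS]\ge\beta/4-2^{-m}\ge\beta/8 .
\end{equation}

Next let $G'=\{x\in G:\PP_x[\tau(C^c)\le T]\le\beta/4\}$. A chain with kernel $P$ that leaves $C$ avoids $G$ for the next $S$ steps with probability at least $1/2$, by \eqref{EqOutside}. Considering its last visit to $G$ before leaving $C$, we obtain from Lemma \ref{LemGap}
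\[
\frac\beta4\,\pi(G\setminus G')\le\PP_\pi[X_0\in G,\ \tau(C^c)\le T]\le2\PP_\pi[E(T,S)]\le\frac{2T}S\le\frac{\beta^2}4 .
\]
So hypothesis (2) applies to $G'$.

For $x\in G$ and $T\le t\le S$, inequality \eqref{EqOutside} gives $\PP_x[\tau(C^c)\le t,\ X_t\in G']\le\beta/2$. Therefore $R^t(x,G')\ge\beta/2$, by Lemma \ref{LemComp}(1). Since $S\ge2T$, every integer in $[T,(m+1)S]$ is a sum of at most $m+1$ integers from $[T,S]$. Combining this with \eqref{EqReach} and the strong Markov property,
\[
R^{mS+T}(x,G')\ge q:=\frac\beta8\Big(\frac\beta2\Big)^{m+1}\qquad\text{for all }x\in C.
\]
For $x,y\in G'$, hypothesis (1) and Lemma \ref{LemComp}(1) give $\|R^T(x,\cdot)-R^T(y,\cdot)\|\le1-\beta/2$. Running two copies independently for the first $mS+T$ steps, we conclude that $\bar d_R(mS+2T)\le1-q^2\beta/2$. Submultiplicativity finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmFew}]
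We first enlarge $G$. Let $f_t(y)=\PP_y[\tau(G)>t]$ and $p(t)=\pi(f_t)$. The difference $p(t)-p(t+T)$ is the stationary probability of visiting $G$ during $[0,T-1]$ but not during $[T,T+t]$. Hence
\[
p(t)-p(t+T)\ge\int_GP^Tf_t\,d\pi\ge\pi(G)\,(p(t)-\delta).
\]
As $p$ is nonincreasing, iteration gives
\begin{equation}\label{EqSpread}
p(kT)\le\delta+e^{-\epsilon k},\qquad k\ge0.
\end{equation}
Set
\[
t_0=T\lceil\epsilon^{-1}\log(4/\beta)\rceil,\qquad t_1=\lceil8t_0/\beta^2\rceil,\qquad T_1=t_1+T,
\]
and let $G_1=\{f_{t_1}\le\beta/2\}\supset G$. By the Markov property at time $t_0$ and Lemma \ref{LemGap},
\[
\frac\beta2\,\PP_\pi[\tau(G)\le t_0,\ X_{t_0}\notin G_1]\le\PP_\pi[E(t_0,t_1)]\le\frac{\beta^2}8 .
\]
Thus $\pi(G_1^c)\le p(t_0)+\beta/4\le\frac12-\frac\beta2$. By \eqref{EqBasic}, we also have $d_x(T_1)\le\frac12-\frac\beta2$ on $G_1$. These two bounds verify both hypotheses of Lemma \ref{LemCore} for $G_1$, $T_1$ and $\beta/2$.

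For each $S\ge32T_1/\beta^2$ we therefore obtain a set $C\supset G_1$ on which all completions have mixing time at most $K'_{\beta/2}S$. Since $G\subset G_1$, it satisfies
\begin{equation}\label{EqOutside2}
\PP_x[\tau(G)\le S]\le\beta/4\qquad\text{for all }x\notin C.
\end{equation}
In particular $(1-\beta/4)\pi(C^c)\le p(S)$. Take the least admissible $S$ with $S\ge T\lceil\epsilon^{-1}\log(2/\eta)\rceil$. Then $p(S)\le\delta+\eta/2$ by \eqref{EqSpread}, and the first assertion follows.

If $P$ is reversible, take $S=\lceil32T_1/\beta^2\rceil\ge t_0+T$. Under $\PP_\pi$, the event $\{\tau(G)\le t_0\}$ has probability at least $1/2$. Conditionally on it, the law of $X_{t_0+T}$ is within $\delta$ of $\pi$. Reversing time and using \eqref{EqOutside2},
\[
\tfrac12\big(\pi(C^c)-\delta\big)\le\PP_\pi[\tau(G)\le t_0,\ X_{t_0+T}\notin C]\le\tfrac\beta4\,\pi(C^c).
\]
So $\pi(C^c)\le\delta/(1-\beta/2)\le(1+\beta)\delta$.
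\end{proof}

To obtain the leading constant $1$ in Theorem \ref{ThmSharp}, we cannot afford repeated attempts of length $T$. Instead we build a drift function that pushes the chain away from the boundary of $C$ on the shorter time scale $T/\log(1/\delta)$. It charges more for a late visit to a trap than for an early one.

\begin{proof}[Proof of Theorem \ref{ThmSharp}]
We may assume that $\delta$ is smaller than an absolute constant, since otherwise $C=\cX$ works. Put $L=\log(1/\delta)\le T$ and $w=\lceil T/L\rceil\le2T/L$. Define
\[
G=\{x:d_x(T)\le\delta^{1/2}\},\qquad Z=\{x:\PP_x[\tau(G)>w]\ge1/2\}.
\]
Markov's inequality gives $\pi(G^c)\le\delta^{1/2}$.

\emph{Step 1: three hitting estimates.} From any point outside $Z$, the chain reaches $G$ within $w$ steps with probability at least $1/2$. Hence, for all $x$ and $r$,
\begin{equation}\label{EqH1}
\PP_x[\tau(G\cup Z)>r]\le2^{-\lfloor r/w\rfloor}\le2\delta^{r/(3T)} .
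\end{equation}
On entering $Z$, the chain has probability at least $1/2$ of spending $w+1$ consecutive times in $G^c$. One of these times is a multiple of $w$, and $[0,3T+w]$ contains at most $3L+2$ such multiples. Therefore
\begin{equation}\label{EqH2}
\PP_\pi[\tau(Z)\le3T]\le2(3L+2)\delta^{1/2}\lesssim\delta^{1/3}.
\end{equation}
Finally, suppose that $2T<\tau(Z)\le3T$. Then either $\tau(G\cup Z)>T$, or the chain enters $G$ by time $T$ and visits $Z$ between $T$ and $3T$ steps later. By the definition of $G$, for \emph{every} $x$,
\begin{equation}\label{EqH3}
\PP_x[2T<\tau(Z)\le3T]\le2\delta^{1/3}+\delta^{1/2}+\PP_\pi[\tau(Z)\le2T]\lesssim\delta^{1/3}.
\end{equation}

\emph{Step 2: the drift function.} Let $\chi$ equal $1$ on $[0,2T]$, equal $0$ on $[3T,\infty)$, and be linear in between. Put $\theta=L/(30T)$, so that $e^{3\theta T}=\delta^{-1/10}$. Define
\[
V(x)=\EE_x\big[e^{\theta\tau(Z)}\chi(\tau(Z));\ \tau(Z)<\infty\big],\qquad C=\{V<1\}.
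\]
Since $V=1$ on $Z$, the sets $C$ and $Z$ are disjoint. For $x\in C$, the Markov property gives
\begin{align*}
PV(x)&=\EE_x\big[e^{\theta(\tau(Z)-1)}\chi(\tau(Z)-1);\ \tau(Z)<\infty\big]\\
&\le e^{-\theta}V(x)+\frac{\delta^{-1/10}}T\,\PP_x[2T<\tau(Z)\le3T].
\end{align*}
By \eqref{EqH3} and Lemma \ref{LemComp}(2), there is a constant $0\le b\lesssim\delta^{1/5}/T$ such that every completion $R$ satisfies
\begin{equation}\label{EqDrift}
RV\le PV\le e^{-\theta}V+b\qquad\text{on }C.
\end{equation}
In particular, $V(X_t)-bt$ is a supermartingale until time $\tau(C^c)$. Since $V\ge0$ everywhere and $V\ge1$ on $C^c$, optional stopping gives
\begin{equation}\label{EqExit}
\PP_y[\tau(C^c)\le2T]\le V(y)+2Tb\qquad\text{for all }y.
\end{equation}
By \eqref{EqH2}, we have $\pi(V)\le\delta^{-1/10}\PP_\pi[\tau(Z)\le3T]\lesssim\delta^{1/5}$. Integrating \eqref{EqExit} against $\pi$ proves the first claim of the theorem.

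\emph{Step 3: mixing.} Let $y\in C$ and $0\le r\le T$. We use Lemma \ref{LemComp}(1), then \eqref{EqBasic} and $Z\subset C^c$, and then \eqref{EqH1} and \eqref{EqExit}:
\begin{align*}
\|R^{T+r}(y,\cdot)-\pi\|&\le\PP_y[\tau(C^c)\le2T]+d_y(T+r)\\
&\le2\PP_y[\tau(C^c)\le2T]+\PP_y[\tau(G\cup Z)>r]+\delta^{1/2}\\
&\lesssim V(y)+\delta^{1/5}+\delta^{r/(3T)} .
\end{align*}
Given $x\in C$ and $0\le s\le T$, take $t=\lfloor s/2\rfloor$ and $r=s-t$, and integrate this bound against $R^t(x,dy)$. By \eqref{EqDrift} and $\theta\le1$,
\[
R^tV(x)\le e^{-\theta t}+tb\lesssim\delta^{s/(60T)}+\delta^{1/5}.
\]
All the resulting terms are $\lesssim\delta^{s/(60T)}$, which proves the second claim. For the last claim, take $s=\lceil60\log(8K)\,T/L\rceil$.
\end{proof}

\section{Application to Samplers and Graphs}\label{SecAppl}

\subsection{Application to Gibbs and Metropolis--Hastings Samplers}

Replace the target $\pi$ of a Metropolis--Hastings sampler by $\pi_C$, and keep the proposal. Moves inside $C$ are unchanged and moves out of $C$ are rejected, so the new sampler is $C$-dominated. The same holds for a random-scan Gibbs sampler, because conditioning an update on $C$ can only increase the probabilities of subsets of $C$. (An update that gives $C$ probability zero is skipped.) Theorem \ref{ThmSharp} thus has the following consequence, with no continuity or compactness assumptions.

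\begin{corollary}
Suppose that a Metropolis--Hastings or random-scan Gibbs sampler satisfies the hypothesis of Theorem \ref{ThmSharp}, with $\delta$ smaller than an absolute constant. Then there is a set $C$ with $\|\pi_C-\pi\|\lesssim\delta^{1/5}$ such that the same sampler with target $\pi_C$ is uniformly ergodic, with mixing time at most $T+O(T/\log(1/\delta))$.
\end{corollary}

Many bounds for samplers apply only to warm starts, that is, to initial laws with bounded density. Such bounds cannot control individual starting points. They do give a spectral gap on a large set, without the quadratic loss in Cheeger's inequality.

For a kernel $R$ that is reversible with respect to $\pi_C$, write
\[
\cE_R(f)=\frac12\iint(f(x)-f(y))^2\,\pi_C(dx)R(x,dy),\qquad \operatorname{gap}(R)=\inf_f\frac{\cE_R(f)}{\operatorname{Var}_{\pi_C}(f)} .
\]

\begin{theorem}\label{ThmWarm}
Let $P$ be reversible. Suppose that $\|\mu P^T-\pi\|\le\delta\le1/16$ for every probability measure $\mu\le2\pi$. Then there is a set $C$ with $\pi(C^c)\le2\delta$ such that every reversible $C$-dominated kernel $R$ has $\operatorname{gap}(R)\ge1/(3200\,T)$.
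\end{theorem}

\begin{proof}
Put $F(Z)=\PP_\pi[\tau(Z)\le T]$ and write $z=\pi(Z)$. The hypothesis, applied to the density $1+\one_Z-z$, gives $\PP_\pi[X_0\in Z,X_T\in Z]\le z^2+\delta$. Hence $F(Z)\ge2z-z^2-\delta$.

Call $Z$ \emph{slow} if $z\le5/8$ and $F(Z)\le5z/4$. A slow set has $z(3/4-z)\le\delta$. The left side is at least $5/64$ on $[1/4,5/8]$, so $z<1/4$, and then $z\le2\delta$. The empty set is slow, and so is any increasing countable union of slow sets. Choose slow sets $Z_1\subset Z_2\subset\cdots$, with $\pi(Z_{n+1})$ within $1/n$ of the supremum over slow supersets of $Z_n$. Their union $Z$ is slow and has no slow superset of larger mass. Let $C=Z^c$.

If $A\subset C$ and $0<\pi(A)\le1/2$, then $Z\cup A$ has mass at most $5/8$ and is not slow. Therefore
\[
\PP_\pi[\tau(A)\le T<\tau(Z)]=F(Z\cup A)-F(Z)\ge\tfrac54\pi(A).
\]
By Lemma \ref{LemComp}(1), a chain $\{Y_t\}$ with kernel $R$ and initial law $\pi_C$ visits $A$ by time $T$ with probability at least $\frac54\pi_C(A)$.

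Let $f\ge0$ lie in $L^2(\pi_C)$, with $\pi_C(f>0)\le1/2$. Integrating over the level sets of $f^2$ gives $\EE[\max_{t\le T}f(Y_t)^2]\ge\frac54\|f\|_2^2$. By the triangle inequality and Lemma \ref{LemMax},
\[
\frac{\|f\|_2}{10}\le\Big\|\max_{t\le T}|f(Y_t)-f(Y_0)|\Big\|_2\le4\sqrt{2T\cE_R(f)} .
\]
Thus $\|f\|_2^2\le3200\,T\cE_R(f)$. For general $f$, subtract a median and apply this bound to $f_+$ and $f_-$, using $\cE_R(f_+)+\cE_R(f_-)\le\cE_R(f)$.
\end{proof}

\subsection{Application to Random Walks and Cutoff}

Theorem \ref{ThmFew} strengthens Theorem \ref{ThmOld} from a conductance bound to a mixing bound of the same order.

\begin{corollary}\label{CorGraph}
Let $P$ be simple (or lazy simple) random walk on a finite simple graph without isolated vertices, with $\pi$ proportional to the degree. Suppose that $d_x(T)\le\delta\le1/4$ on a set of mass $\epsilon>0$. Then one can delete vertices of total mass at most $5\delta/4$ so that the induced subgraph is connected and its simple (or lazy simple) random walk has mixing time $\lesssim T/\epsilon$.
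\end{corollary}

\begin{proof}
Apply Theorem \ref{ThmFew} with $\beta=1/4$. The Metropolis restriction has finite mixing time, so $C$ is connected. Since $\pi(C)>1/2$, it is not a single vertex. The walk on the induced subgraph is therefore defined, and it is a completion.
\end{proof}

Consider now a sequence of chains $(P_n,\pi_n)$ and times $t_n\to\infty$. The sequence has \emph{cutoff at $t_n$ from typical points} if $\int d_x(\lfloor ct_n\rfloor)\,\pi_n(dx)$ tends to $1$ for $0<c<1$ and to $0$ for $c>1$. It has \emph{worst-case cutoff at $t_n$} if the same holds with a supremum over $x$ in place of the integral.

\begin{corollary}\label{CorCutoff}
If $P_n$ has cutoff at $t_n$ from typical points, then there are sets $C_n$ with $\pi_n(C_n)\to1$ such that every sequence of completions $R_n$ on $C_n$ has worst-case cutoff at $t_n$.
\end{corollary}

\begin{proof}
By a diagonal argument there are $T_n=(1+o(1))t_n$ and $\delta_n\to0$ satisfying the hypothesis of Theorem \ref{ThmSharp}. Let $C_n$ be the resulting sets. Taking $s=T_n$ shows that $\pi_{R_n}$ exists for large $n$, and that $\|\pi_{R_n}-\pi_n\|\to0$. Taking $s$ proportional to $T_n$ gives the required limit for $c>1$.

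For $c<1$, Markov's inequality provides points $x_n\in C_n$ with $d_{x_n}(\lfloor ct_n\rfloor)\to1$ and $\PP_{x_n}[\tau(C_n^c)\le2T_n]\to0$. Now apply Lemma \ref{LemComp}(1).
\end{proof}

For example, fix $\lambda>1$ and consider simple random walk on the giant component of the random graph $G(n,\lambda/n)$. Its worst-case mixing time has order $\log^2n$ \cite{FR,BKW}. By \cite[Theorem 1]{BLPS}, there is $c_\lambda>0$ such that, with high probability, the walk from a uniformly chosen vertex has cutoff at $c_\lambda\log n$. The squared degrees sum to $O(n)$ with high probability, so any $o(n)$ vertices have stationary mass $o(1)$. Corollary \ref{CorCutoff} then shows that, with high probability, one can delete $o(n)$ vertices so that simple random walk on the induced subgraph has worst-case cutoff at the same time $c_\lambda\log n$.

\section{Comparison to Minorization and Illustrative Examples}\label{SecMin}

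We return to the question left aside in \cite{ADSY}. The hitting condition used there is a bound on
\[
t_H(R,\alpha)=\sup\{\EE_x[\tau(A)]:x\in C,\ \pi_C(A)\ge\alpha\},
\]
where the expectation refers to a $C$-dominated kernel $R$. In each block of $t_m(R)$ steps, a set of $\pi_C$-mass $1/3$ is visited with probability at least $1/12$. So $t_H(R,1/3)\le12\,t_m(R)$, as noted in \cite[Section 4]{ADSY}.

The next theorem passes from pseudo-minorization \cite{RR} to hitting for all dominated chains, and from hitting for the trace back to ordinary minorization. It concerns only the local conditions, and uses no drift condition.

\begin{theorem}\label{ThmEquiv}
Fix $0<\beta\le1/2$ and $0<\eta\le\beta/2$. There is a constant $K=K(\beta,\eta)$ such that the following hold for every reversible $P$ with spectrum in $[0,1]$, and in particular for every lazy reversible $P$.
\begin{enumerate}
\item Suppose that $\pi(G)\ge\beta$ and $\|P^T(x,\cdot)-P^T(y,\cdot)\|\le1-\beta$ for all $x,y\in G$. Then there is a set $C$ with $\pi(G\setminus C)\le\eta$ such that $t_H(R,1/3)\le KT$ for every $C$-dominated $R$.
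\item Suppose that $\pi(C)\ge\beta$ and that the trace $R$ on $C$ has $t_H(R,1/3)\le T$. Then there are $G\subset C$ with $\pi(C\setminus G)\le\eta$ and $t\le KT$ such that
\[
P^t(x,\cdot)\ge\tfrac14\,\pi(\,\cdot\cap G)\qquad\text{for all }x\in G.
\]
\end{enumerate}
If $\pi(G)\ge\frac12+\beta$, then (1) holds for arbitrary $P$.
\end{theorem}

\begin{proof}
(1) Let $w_n(x,y)=\|P^{nT}(x,\cdot)-P^{nT}(y,\cdot)\|$. For $x,y\in G$, choose a measure $m$ of mass $\beta$ lying below both $P^T(x,\cdot)$ and $P^T(y,\cdot)$. The measure
\[
M=P^T(x,\cdot)\otimes P^T(y,\cdot)-m\otimes m
\]
is nonnegative and has mass $1-\beta^2$. Its two marginals differ by $P^T(x,\cdot)-P^T(y,\cdot)$, so $w_{n+1}(x,y)\le\int w_n\,dM$. For other pairs $(x,y)$, take $m=0$. Cauchy--Schwarz then gives
\[
(1+\beta^2\one_{G\times G})\,w_{n+1}^2\le(P^T\otimes P^T)(w_n^2).
\]
Integrate against $\pi\otimes\pi$ and sum over $n$. Since $w_n$ is nonincreasing in $n$, we obtain $\int_{G\times G}w_n^2\,d(\pi\otimes\pi)\le1/(\beta^2n)$. Consequently
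\[
\int_G\|P^{nT}(x,\cdot)-\pi_GP^{nT}\|\,\pi(dx)\le\frac1{\beta\sqrt n}.
\]
Put $\xi=\min(\eta,\beta^2/8)$ and $n=\lceil\beta^{-2}\xi^{-4}\rceil$. Let $G_1\subset G$ be the set where this integrand is at most $\xi$. Then $\pi(G\setminus G_1)\le\xi$.

We apply Lemma \ref{LemCore} to $G_1$, $nT$ and $\xi$. Its first hypothesis holds because $2\xi\le1-\xi$. For the second, it suffices to show that $\pi_GP^t(G')\ge2\xi$ whenever $G'\subset G$ and $\pi(G\setminus G')\le2\xi$. If the spectrum is nonnegative, then
\[
\pi_GP^t(G')\ge\langle\one_{G'},P^t\one_{G'}\rangle_\pi\ge\pi(G')^2\ge(\beta-2\xi)^2\ge2\xi .
\]
If instead $\pi(G)\ge\frac12+\beta$, then $\pi_GP^t(G')\ge\pi(G')-\|\pi_G-\pi\|\ge2\beta-2\xi\ge2\xi$. The lemma now gives $C\supset G_1$ with the required property.

(2) Put $\xi=1/24$ and $n=24T$, and let $\sigma_n$ be the time of the $n$th return to $C$. Kac's inequality $\int_C\EE_x[\sigma_1]\,\pi(dx)\le1$ and stationarity of the trace give $\int_C\EE_x[\sigma_n]\,\pi(dx)\le n$. So the set
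\[
G=\{x\in C:\EE_x[\sigma_n]\le n/\eta\}
\]
has $\pi(C\setminus G)\le\eta$. Let $r=\lceil24n/\eta\rceil$. Markov's inequality, applied to $\sigma_n$ and to the hitting time for the trace, shows that the original chain satisfies
\begin{equation}\label{EqTraceHit}
\PP_x[\tau(A)>r]\le2\xi\qquad\text{for }x\in G,\ A\subset C,\ \pi_C(A)\ge1/3 .
\end{equation}

We now hit a set on which transition probabilities vary slowly in time, in the spirit of \cite{BHP}. Let $N=\lceil144/\beta\rceil$ and $s=(N+1)r$. Fix a set $B$, and put
\[
W=\sum_{k=Nr}^{s-1}|P^{k+1}\one_B-P^k\one_B| .
\]
The spectral theorem gives $\|(I-P)P^k\|_{2\to2}\le1/(k+1)$. Hence $\pi(W)\le1/N$ and $\pi_C(W>\xi)\le1/6$. Let $a$ be a $\pi_C$-median of $P^s\one_B$. Both of the sets
\[
C\cap\{P^s\one_B\ge a,\ W\le\xi\},\qquad C\cap\{P^s\one_B\le a,\ W\le\xi\}
\]
have $\pi_C$-mass at least $1/3$. For every $0\le k\le r$, we have $P^{s-k}\one_B\ge a-\xi$ on the first set and $P^{s-k}\one_B\le a+\xi$ on the second. By \eqref{EqTraceHit} and the strong Markov property, $|P^s(x,B)-a|\le3\xi$ for $x\in G$. As $B$ was arbitrary, $\|P^s(x,\cdot)-P^s(y,\cdot)\|\le1/4$ for all $x,y\in G$.

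Let $h$ be the $\pi$-density of $\pi_GP^s$. For $x\in G$, let $h_x\le h$ be the density of the common part of $P^s(x,\cdot)$ and $\pi_GP^s$. Then $\pi(h_x)\ge3/4$. For $x,y\in G$ it follows that
\[
P^sh_x(y)\ge\pi(h_xh_y)\ge\pi(h_x\wedge h_y)^2\ge1/4 .
\]
By reversibility, for $x\in G$ and $A\subset G$,
\[
P^{2s}(x,A)\ge\langle h_x,P^s\one_A\rangle_\pi=\int_AP^sh_x\,d\pi\ge\pi(A)/4. \qedhere
\]
\end{proof}

We finish by showing that the main theorems are sharp.

\begin{example}
Each parameter in Theorem \ref{ThmFew} is needed.
\begin{enumerate}
\item \emph{The factor $1/\epsilon$.} Let $\pi$ be uniform on a finite set, and let $\pi(G)=\epsilon$. From $G$, jump according to $\pi$. From $G^c$, jump according to $\pi_G$ with probability $\epsilon$, and otherwise stay put. This chain is reversible, and $d_x(1)=0$ on $G$. If $C$ contains two points outside $G$, every completion has $\bar d_R(t)\ge1-2\epsilon t$.
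\item \emph{The factor $\log(1/\eta)$.} On $\{0,1,\dots\}$, let $\pi(k)=2^{-k-1}$, $P(0,\cdot)=\pi$, and $P(k,k-1)=1$ for $k\ge1$. Then $d_0(1)=0$. If $\pi(C^c)\le\eta$, then $C$ contains every $k$ with $\pi(k)>\eta$. Starting from the two largest such states shows that $t_m(R)\ge\log_2(1/\eta)-O(1)$.
\item \emph{The deleted mass $\delta$.} Take two closed classes of masses $1-\delta$ and $\delta\le1/2$, each of which mixes in one step. Then $d_x(1)=\delta$ on the first class, and $C$ can meet only one class. At $\delta=1/2$, no set of mass greater than $1/2$ works.
\end{enumerate}
\end{example}

Corollary \ref{CorCutoff} shows that the leading term $T$ in Theorem \ref{ThmSharp} is optimal. The next result shows that the additional time of order $T/\log(1/\delta)$ is also needed to reach a fixed small accuracy.

\begin{theorem}
For every sufficiently large integer $w$, there is a chain satisfying the hypothesis of Theorem \ref{ThmSharp} with $T=w^2$ and $\delta=e^{-w/2}$ that has the following property. Every nonempty set $C$ admits a completion $R$ with
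\[
\sup_{x\in C}\|R^{T+w}(x,\cdot)-\pi\|\ge1/64 .
\]
\end{theorem}

\begin{proof}
On $[0,1]^T$, let $P_0$ drop the first coordinate and append an independent uniform one. This chain preserves Lebesgue measure $\pi_0$ and reaches it exactly at time $T$. Call a coordinate \emph{low} if it is at most $1-1/w$, and let $A$ be the set of states whose coordinates are all low. Then $\pi_0(A)\le e^{-w}$.

Let $P$ agree with $P_0$ outside $A$. On $A$, let it make a $P_0$-move with probability $1/(10T)$ and otherwise stay put. Its stationary law $\pi$ is proportional to $(\one_{A^c}+10T\one_A)\pi_0$, so $\|\pi-\pi_0\|\le10Te^{-w}$. Coupling with $P_0$ until $A$ is hit gives
\[
\int d_x(T)\,\pi(dx)\le2\|\pi-\pi_0\|+T\pi_0(A)\le21Te^{-w}\le\delta .
\]

If $C$ contains a point of $A$, every completion stays at that point for $2T$ steps with probability at least $4/5$. Since $\pi$ has no atoms, we are done in this case. So assume that $C\cap A=\emptyset$. The exit time $\tau=\tau(C^c)$ can then be computed under $P_0$, and we use this kernel below. We claim that some $x\in C$ satisfies
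\begin{equation}\label{EqLate}
\PP_x[w<\tau\le2w]\ge\tfrac1{64}\PP_x[\tau>w].
\end{equation}

Suppose not. Fix any $x\in C$, so that $\PP_x[\tau>w]>0$, and start the chain from the conditional law of $X_w$ given $\tau>w$. Let $a_k$ be the probability that $\tau>kw$ and that the first $kw$ new coordinates are low. A block of $w$ new coordinates is low with probability at least $1/4$. Thus $a_0=1$ and $a_1\ge\frac14-\frac1{64}\ge\frac18$. For $k\ge1$, the Markov property at time $(k-1)w$ and the failure of \eqref{EqLate} give
\[
a_{k+1}\ge a_k/4-a_{k-1}/64 .
\]
By induction, $a_{k+1}\ge a_k/8$ for all $k$. Hence $a_w>0$, so $X_T\in A\cap C$ with positive probability. This contradiction proves the claim.

Fix $x$ satisfying \eqref{EqLate}. Let $R$ restart at $x$ whenever the chain tries to leave $C$, and start it at $x$. If there is no restart during $(w,2w]$, then the first excursion of length greater than $w$ began by time $w$. That excursion, when it exists, has length at most $2w$ with probability at least $1/64$. So a restart occurs during $(w,3w]$ with probability at least $1/64$. On this event, the last restart up to time $T+w$ took place fewer than $T$ steps earlier, and the state at time $T+w$ still contains a coordinate of $x$. The set of such states is $\pi$-null.
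\end{proof}

\appendix

\section{A Maximal Inequality for Reversible Chains}

The following bound comes from the forward--backward martingale decomposition of \cite{LZ}, in the discrete form used in \cite{NPSS}. We include the proof to fix the constant.

\begin{lemma}\label{LemMax}
Let $\{Y_t\}$ be a stationary chain whose kernel $R$ is reversible with respect to $\pi_C$. For every $f\in L^2(\pi_C)$,
\[
\Big\|\max_{t\le T}|f(Y_t)-f(Y_0)|\Big\|_2\le4\sqrt{2T\cE_R(f)} .
\]
\end{lemma}

\begin{proof}
Define
\[
\Delta_k=f(Y_{k+1})-f(Y_k),\quad D_k=f(Y_{k+1})-Rf(Y_k),\quad D_k'=f(Y_{k-1})-Rf(Y_k).
\]
Each has $L^2$ norm at most $\sigma=\sqrt{2\cE_R(f)}$. The $D_k$ are martingale differences, and by reversibility the $D_k'$ are martingale differences in reversed time. Telescoping gives
\[
2\big(f(Y_t)-f(Y_0)\big)=\sum_{k=1}^tD_k-\sum_{k=1}^tD_k'-\Delta_t+\Delta_0 .
\]
Take the maximum of the absolute value of each term over $1\le t\le T$. By Doob's inequality, the first term contributes at most $2\sigma\sqrt T$ in $L^2$. The second contributes at most $3\sigma\sqrt T$, after it is written as the full sum minus a tail sum. Each of the last two contributes at most $\sigma\sqrt T$. The total is at most $7\sigma\sqrt T$, which proves the lemma.
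\end{proof}

\end{document}
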